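# MPC without Terminal Ingredients for the SEIR Model: Feasible Horizons and Exact Asymptotic Suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) without terminal ingredients for the SEIR model with an infection cap and bounded interventions. We assume that the basic reproduction number exceeds one and that the quadratic running cost penalises both infections and interventions. A single prediction horizon is recursively feasible on the whole admissible set if and only if this set is a relative neighbourhood of the disease-free equilibria. Otherwise we remove the states with high susceptibility and prevalence below $\varepsilon$, and the required horizon has order $\ln(1/\varepsilon)$. On the resulting domain, every outbreak ends below the herd-immunity threshold once the horizon $T$ is long enough. The worst-case ratio of closed-loop cost to optimal cost is $1+(c_*+o(1))T^{-1/2}$, and we express $c_*>0$ through the infinite-horizon value function. Under these assumptions, this corrects and strengthens a theorem of Esterhuizen, Sauerteig, Streif and Worthmann.

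## 1. Introduction

Compartmental epidemic models date back to Kermack and McKendrick [1]. When hospital capacity is a hard constraint, the states from which it can be respected forever form the *admissible set* $\mathcal A$. This set was studied for the SEIR model in [2] and for the SIR model in [3].

MPC without terminal ingredients is usually analysed through a relaxed Lyapunov inequality [4]. This inequality is derived from *cost controllability*, a bound on the value function by a multiple of the running cost. State constraints are treated in [5, 6], semidefinite costs in [7], and weighted tails in the recent paper [8]. All of these need a controllability or decrease condition near the target. Such conditions can fail for quadratic costs [9].

For epidemics, MPC schemes with terminal ingredients are analysed in [10, 11]. The paper [12] omits terminal ingredients and supports stability by numerical turnpike evidence.

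The closest work is that of Esterhuizen, Sauerteig, Streif and Worthmann [13]. They consider the set $\mathcal A'\subset\mathcal A$ obtained by deleting all states with few infectious individuals at or above the herd-immunity threshold. Their Theorem 1 states that, for some horizon $T$, the value function $V_T$ satisfies a relaxed Lyapunov inequality on $\mathcal A'$.

In this paper we analyse the same controller. We assume that the basic reproduction number exceeds one and that interventions have positive cost, so we exclude the weight $\lambda=1$ allowed in [13]. We work on an invariant domain $\mathcal D\supset\mathcal A'$. It equals $\mathcal A$ whenever some horizon is recursively feasible on all of $\mathcal A$. Our results are as follows.

- We decide when such a horizon exists and find the order of the required horizon otherwise (Proposition 1). For the parameters of [13], five days suffice on all of $\mathcal A$.
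- As stated, the inequality of [13] fails for every horizon. It holds for long horizons once a neighbourhood of one equilibrium is removed (Proposition 2).
- With another Lyapunov function, the inequality holds on all of $\mathcal D$ for long horizons. Its best parameter satisfies $\alpha_T\sim c_*T^{-1/2}$, and we identify $c_*$ (Theorem 1, the main result).

The slow rate is caused by postponement. When an outbreak is due near the end of the prediction window, the controller pays to push it out of the window. It does so for a time of order $\sqrt T$, at a cost rate of order $1/T$, and the outbreak happens anyway.

Section 2 introduces the model and the domain. Section 3 analyses the controller and ends with Theorem 1. Section 4 evaluates the horizon bound in an example, and Section 5 concludes. Three lemmas are proved in the appendices.

## 2. The Constrained SEIR Model and Its Domain

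This section fixes the notation, collects elementary growth estimates and defines $\mathcal D$.

### 2.1 The model

On the simplex $\Delta=\{x=(S,E,I)\ge0: S+E+I\le1\}$ consider
$$\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I,$$
with $\eta>0$ and the cap $I\le I_{\max}\in(0,1]$. The measurable input $u=(\beta,\gamma)$ takes values in $[\beta_{\min},\beta_{\rm nom}]\times[\gamma_{\rm nom},\gamma_{\max}]$, where $0<\beta_{\min}<\beta_{\rm nom}$ and $0<\gamma_{\rm nom}<\gamma_{\max}$.

We identify $u$ with the intervention $v=(\beta_{\rm nom}-\beta,\gamma-\gamma_{\rm nom})\ge0$. The *nominal* input is $v=0$. The strongest input $\hat u=(\beta_{\min},\gamma_{\max})$ corresponds to $v=\hat v$. Put
$$z=(E,I),\quad Y=E+I,\quad P=S+Y,\quad \bar S=\gamma_{\rm nom}/\beta_{\rm nom},\quad \hat S=\gamma_{\max}/\beta_{\min}.$$
We assume $\bar S<1$ throughout and let $\mathcal E_{\rm nom}=\{(S,0,0):0\le S\le\bar S\}$.

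Positive constants $c,C$ may change from line to line. They depend only on the model, on $\mathcal D$, and on the parameters $\lambda,\delta$ of Section 3. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 Growth estimates

Consider any trajectory with $Y^0>0$. We have $\dot Y=(\beta S-\gamma)I$ and $\frac{d}{dt}(I/Y)\ge\eta-CI/Y$. Hence $Y$ changes by a bounded factor on bounded time intervals, $Y$ is nonincreasing once $S\le\bar S$, and $I\ge cY$ for $t\ge\delta$.

We use the classical first integral of the nominal system. Let
$$\phi(s)=s-\bar S-\bar S\ln(s/\bar S),\qquad H=Y+\phi(S),\qquad \rho=\min\{H,1\}^{1/2},$$
with $\rho=1$ if $S=0$. Then $\rho\asymp|S-\bar S|+\sqrt Y$ and $Y\le\rho^2$. Moreover,
$$\dot H=-(\bar Sv_1+v_2)I\le0,\qquad \int_0^\infty Y\,dt\le C\rho(x^0).\tag{1}$$
The second bound follows by integrating $\dot P=-\gamma I$ and $\dot S+\dot E=-\eta E$. In particular, $Y\to0$, and $S$ decreases to a limit $S_\infty$.

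For $s\in[\bar S/2,1]$, let $r=r(s)$ be the larger root of
$$(r+\eta)(r+\gamma_{\rm nom})=\eta\beta_{\rm nom}s .$$
This is the nominal growth rate, with $r(\bar S)=0$ and $r'\asymp1$. Define
$$g=2r+\eta+\gamma_{\rm nom},\quad k=k(s)=\frac{(\eta s,\ \eta+r)}{g},\quad W_s=\eta E+(\eta+r)I,\quad q_s=\frac{gI}{W_s}.$$
Then $W_s\asymp Y$, and differentiation gives
$$\frac{d}{dt}\ln W_s=r+q_s\Big(\frac{\eta\beta}{g}(S-s)-k\cdot v\Big),\qquad \dot q_s=g(1-q_s)+O(|v|+|S-s|).\tag{2}$$
It follows that
$$\int_t^{t+1}|v|\to0\quad\Longrightarrow\quad S_\infty\le\bar S,\tag{3}$$
since otherwise $W_{S_\infty}$ would be unbounded.

Now let $s=S^0>\bar S$. By (2), $|q_s-1|$ is at most $Ce^{-gt}$ plus the convolution of $Ce^{-gt}$ with $|v|+s-S$. Young's inequality yields
$$\ln\frac{W_s(t)}{W_s(0)}=rt-\int_0^tk\cdot v+O\Big(1+\int_0^t|v|^2+\int_0^t(s-S)\Big).\tag{4}$$

For $S>\bar S$ and $Y>0$, define the *lead time* of the outbreak by
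$$L(x)=\frac1{r(S)}\max\Big\{0,\ \ln\frac{r(S)^2}{W_S(x)}\Big\},$$
and put $L=0$ for $S\le\bar S$. If $S>\bar S$ and $L=0$, then $Y\asymp\rho^2$. If $L=L(x^0)>0$, then $\rho(x^0)\asymp r=r(S^0)$, and every input gives
$$Y(t)\le CY^0e^{rt}\le Cr^2e^{r(t-L)}.\tag{5}$$

### 2.3 The admissible set and the domain

Let $\mathcal A$ be the set of states from which some input respects the cap for all time. The following elementary lemma says that $\hat u$ is the best input for this purpose. It uses the classical clock $\tau=\int_0^tI\,dt$, cf. [1], in which
$$S'=-\beta S,\qquad P'=-\gamma,\qquad I'=\eta Y/I-\eta-\gamma.\tag{6}$$

**Lemma 1.** *Let $x$ and $\hat x$ start at the same state with $Y^0>0$ and be driven by $u$ and $\hat u$. Then $\hat I(\tau)\le I(\tau)$ on the whole $\tau$-range of $\hat x$. If $S^0>0$ and $u\ne\hat u$ on a non-null subset of $[0,\tau_1]$, the inequality is strict for $\tau>\tau_1$. If $u$ respects the cap on $[0,T]$, then so does $\hat u$.*

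*Proof.* By (6), $\hat S(\tau)\ge S(\tau)$ and $\hat P(\tau)\le P(\tau)$, so $\hat Y\le Y$. A $\tau$-range ends where $Y$ reaches zero, so the range of $x$ contains that of $\hat x$. Wherever $\hat I>I$, we have $(\hat I-I)'\le0$. Hence $\hat I\le I$.

In the strict case, $\hat Y<Y$ after $\tau_1$. Near a point beyond $\tau_1$ with $\hat I=I$ we would have $(I-\hat I)'>0$. This forces $I<\hat I$ just before that point, which is impossible.

Finally, $t=\int d\tau/I$, so $x$ reaches each value of $\tau$ no later than $\hat x$. ∎

Call $\sigma\in(0,1]$ *containable* if, for some $y_\sigma>0$, all states with $S\le\sigma$ and $Y\le y_\sigma$ lie in $\mathcal A$. Under $\hat u$, the quantity $Y+S-\hat S\ln S$ is constant. Hence $\sigma$ is containable if
$$\sigma\le\hat S\qquad\text{or}\qquad \sigma-\hat S-\hat S\ln(\sigma/\hat S)<I_{\max}.$$

If $1$ is containable, put $\sigma=1$. Otherwise fix any containable $\sigma\in(\hat S,1)$. For $\varepsilon\in(0,1]$ define
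$$\Omega=\{x\in\Delta: S\le\sigma\text{ or }Y\ge\varepsilon\},\qquad \mathcal D=\mathcal A\cap\Omega .$$
Thus $\mathcal D=\mathcal A$ if $1$ is containable. In either case, $\mathcal D$ contains the set $\mathcal A'=\{x\in\mathcal A:S<\bar S\text{ or }I>\varepsilon\}$ of [13].

The set $\Omega$ is invariant under every input, because $Y$ is nondecreasing while $S>\hat S$. With $y_0=\min\{y_\sigma,\varepsilon/2,I_{\max}\}$, every state in $\Omega$ with $Y\le y_0$ lies in $\mathcal D$.

## 3. Analysis of MPC without Terminal Ingredients

We first recall the controller and settle its feasibility. We then describe optimal trajectories and use this description to prove Theorem 1.

### 3.1 The optimal control problem and the MPC scheme

Fix $\lambda\in(0,1)$ and $\delta>0$, and let
$$\ell=\lambda|z|^2+(1-\lambda)|v|^2 .$$
For $T\le\infty$, let $V_T(x)$ be the infimum of $\int_0^T\ell\,dt$ over the inputs that respect the cap. Whenever it is finite, it is attained by weak compactness, since the dynamics are affine and the cost is convex in $u$.

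Let $T=N\delta$. At the state $x_j$, the controller chooses any minimiser for $V_T(x_j)$ and applies it for time $\delta$, which gives $x_{j+1}$. We write $\ell_j$ for the cost of this step and $a_j^2$ for the integral of $|v|^2$ over it. The closed-loop cost is $J=\sum_j\ell_j$. All results hold for every choice of minimisers.

The relaxed Lyapunov inequality for a function $\mathcal V$ reads
$$\mathcal V(x_1)\le\mathcal V(x_0)-(1-\alpha)\ell_0.\tag{7}$$
When closed loops stay in $\mathcal D$, let $\alpha_T$ be the least $\alpha\in[0,1]$ for which some $\mathcal V$ with $0\le\mathcal V\le V_\infty$ satisfies (7) on $\mathcal D$. Then
$$1-\alpha_T=\inf V_\infty(x_0)/J,\tag{8}$$
where the infimum runs over all closed loops in $\mathcal D$ with $Y_0>0$. Indeed, summing (7) gives $(1-\alpha)J\le V_\infty$, as in [4]. Conversely, if this bound holds with $\alpha<1$, take $\mathcal V(x)=(1-\alpha)\sup J$, with the supremum over closed loops from $x$.

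### 3.2 Recursive feasibility

The next proposition shows that a horizon valid on all of $\mathcal A$ exists exactly when $1$ is containable. Part 1 uses the known principle that stationarity of the feasible sets gives recursive feasibility; see [5].

**Proposition 1.**

1. *There is $T_0$ such that, for $T\ge\delta+T_0$, every closed loop from $\mathcal D$ exists for all time and stays in $\mathcal D$. For fixed $\sigma$, $T_0=O(1+\ln(1/\varepsilon))$. If $\beta_{\min}<\gamma_{\max}$, then $\mathcal D=\mathcal A$ and one may take*
$$T_0=\frac1{\hat g}\ln\frac{\gamma_{\max}+\eta+\hat g}{\gamma_{\max}+\eta-\hat g},\qquad \hat g=\sqrt{(\gamma_{\max}-\eta)^2+4\eta\beta_{\min}}.\tag{9}$$
2. *Suppose $1$ is not containable and $\varepsilon$ is small. Then there is a state in $\mathcal A$ with $Y=\varepsilon$ from which every closed loop with $\delta\le T\le\ln(1/\varepsilon)/(2\beta_{\rm nom})$ becomes infeasible.*

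*Proof.* 1. It suffices to show that a state $x\in\Omega$ lies in $\mathcal A$ if the cap can be respected from it for time $T_0$.

If $\sigma<1$, let $\hat r>0$ solve $(\hat r+\eta)(\hat r+\gamma_{\max})=\eta\beta_{\min}\sigma$. While $S>\sigma$, the function $\eta E+(\eta+\hat r)I$ grows at exponential rate at least $\hat r$ under every input. So $S\le\sigma$ after time $O(1+\ln(1/\varepsilon))$. By (1), $Y\le y_\sigma$ occurs within a further time $O(1/y_\sigma)$. The state reached is in $\mathcal A$, hence so is $x$.

If $\beta_{\min}<\gamma_{\max}$, use $\hat u$, as Lemma 1 permits. The ratio $p=E/I$ (cf. [14]) satisfies
$$\dot p\le\beta_{\min}+(\gamma_{\max}-\eta)p-\eta p^2 .$$
The right side is negative for $p\ge\gamma_{\max}/\eta$. The comparison equation descends from $+\infty$ to $\gamma_{\max}/\eta$ in the time (9). Thus $\dot I\le0$ for all $t\ge T_0$.

2. Let $\pi(x)$ be the peak of $I$ under $\hat u$. By Lemma 1, $\mathcal A=\{\pi\le I_{\max}\}$. The function $\pi$ is continuous on $\{Y>0\}$. Indeed, at some finite time $S<\hat S$ and $Y<\pi(x)$, and $Y$ decreases afterwards. So $\pi$ is locally a maximum over a fixed time interval.

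There is a state with $0<Y<\varepsilon$ and $\pi>I_{\max}$. Lowering its first coordinate to $\hat S$ gives $\pi<\varepsilon$, so some intermediate state has $\pi=I_{\max}$. Follow $\hat u$ from there until $Y=\varepsilon$, and call the result $x_0$. Its peak $I_{\max}$ occurs at some $\tau\ge(I_{\max}-\varepsilon)/\beta_{\rm nom}$.

Every input from $x_0$ gives $Y\le\sqrt\varepsilon$ on $[0,T]$. Hence $V_T(x_0)\le T\varepsilon<(1-\lambda)\delta|\hat v|^2$, and the first MPC step differs from $\hat u$. This step ends at $\tau\le\delta\sqrt\varepsilon$. By the strict part of Lemma 1, every continuation violates the cap. ∎

### 3.3 Optimal trajectories and the value function

The first lemma says that optimisation cannot bring the state much closer to $(\bar S,0,0)$.

**Lemma 2.** *There is $\kappa>0$ such that $\rho(x(t))\ge\kappa\rho(x^0)$ along every optimal trajectory, every closed loop, and every initial part of a closed loop followed by an optimal trajectory.*

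*Proof.* If $H(x)\le I_{\max}$, the nominal input respects the cap, and (1) gives
$$V_\infty(x)\le\sup Y\int_0^\infty Y\le CH(x)^{3/2}.\tag{10}$$
Let $h=\min\{H(x^0),h_0\}$, with $h_0\le I_{\max}$ small. Consider the trajectory from the first time at which $H=h$, if there is one.

On an optimal trajectory, $H$ subsequently loses at most $C\int I|v|\le C\int\ell\le Ch^{3/2}$. On a closed loop, (10) gives $\int|v|^2\le Ch^{3/2}$ on each remaining sampling interval or part of one. By (1), the maxima of $Y$ on these intervals sum to at most $C\sqrt h$. So the loss is at most $Ch^{5/4}$.

Both losses are below $h/2$ if $h_0$ is small. The third case follows by combining the first two. ∎

The next lemma says that such trajectories consist of one wave. For a trajectory on $[0,t_f]$, where $t_f\le\infty$, let $t_c$ be the first time at which $S\le\bar S$, or $t_f$ if there is none.

**Lemma 3.** *There is $\kappa_1>0$ with the following property. Let $Y^0>0$ and $\rho=\rho(x^0)$. Suppose that $\rho(x(t))\ge\kappa\rho$ and $\int_{t'}^t|v|\le M+\kappa_1\rho(t-t')$ for all $t'\le t$. Then $t_c<\infty$ and*
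$$\begin{aligned}Y(t')&\le Ce^{-c\rho(t-t')}Y(t)&&(t'\le t\le t_c),\\ Y(t)&\le Ce^{-c\rho(t-t')}Y(t')&&(t_c\le t'\le t).\end{aligned}\tag{11}$$
*The condition on $v$ may be replaced by $\|v\|_2^2\le M\rho^3$. In that case, with $L,r,k$ evaluated at $x^0$, we also have*
$$t_c\le L+\frac1r\int_0^{t_c}k\cdot v+\frac C\rho\quad\text{if }L>0,\qquad t_c\le\frac C\rho\quad\text{if }L=0.\tag{12}$$
*Here $C$ may depend on $M$.*

*Proof.* Choose $c_1$ so small that, in the band $|S-\bar S|\le c_1\rho$, the trajectory has $S\ge\bar S/2$ and $Y\ge c\rho^2$. There $\dot S\le-c\rho^2$ for $t\ge\delta$, so the time spent in the band is at most $C/\rho$. Also $|\dot Y|\le C(\rho+|v|)Y$ there, so $Y$ changes by a bounded factor.

Above the band, (2) with $s=\bar S+c_1\rho$ gives $\frac d{dt}\ln W_s\ge c\rho-C|v|$. Below it, $s=\bar S-c_1\rho$ gives $\frac d{dt}\ln W_s\le-c\rho$. For small $\kappa_1$ this proves (11), and hence $t_c<\infty$.

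The $L^2$ condition suffices because $|v|\le\kappa_1\rho+|v|^2/(\kappa_1\rho)$. For $t\le t_c$, (11) gives $S^0-S(t)\le C\rho e^{-c\rho(t_c-t)}$. So the error term in (4) is bounded at $t=t_c$. If $L>0$, then $W_{S^0}(0)=r^2e^{-rL}$ and $W_{S^0}(t_c)\le Cr^2$, which proves (12). If $L=0$, then either $t_c=0$ or $Y^0\asymp\rho^2$, and (11) gives the claim. ∎

We can now bound the infinite-horizon value function from both sides.

**Lemma 4.** *Let $x\in\mathcal D$ with $Y>0$. Then $cY^2\le V_\infty(x)\le C\rho^3$. If $S\ge\bar S$, then $V_\infty(x)\ge c\rho^3$. If $S\le\bar S$ and $Y\le I_{\max}$, then $V_\infty(x)\le CY^2/\rho$.*

*Proof.* The bound $cY^2$ follows from $|\dot Y|\le CY$. The last bound follows from Lemma 3 for the nominal input.

By (10), the bound $C\rho^3$ only requires $V_\infty\le C$ on $\mathcal D$. Alternate between two phases: apply $\hat u$ until $Y\le y_0/2$, and then the nominal input until $Y=y_0$. Each phase with $\hat u$ starts in $\mathcal A$, so the cap is respected by Lemma 1. Switching times cannot accumulate. Interventions occur only while $Y\ge y_0/2$, so (1) bounds the total cost.

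For the remaining bound, put
$$F(x)=\int_0^S\big(H(x)-\phi(s)\big)_+\frac{ds}s .$$
If $S^0\ge\bar S/2$, then $H$ is bounded along the trajectory, and $\{\phi<H\}$ has $ds/s$-measure at most $C\rho$. By (1),
$$\dot F=-\beta_{\rm nom}YI+O(\rho I|v|)=-\beta_{\rm nom}YI+O(\rho\ell).\tag{13}$$
If $\|v\|_2<\infty$, then $S_\infty\le\bar S$ by (3), so $F(x(t))\to0$. Hence $F\le CV_\infty$. For $S\ge\bar S$, integration over $[\bar S-c\rho,\bar S]$ gives $F\ge c\rho^3$. ∎

Thus (11) and (12) hold for all optimal trajectories from $\mathcal D$, uniformly in the horizon. Distinguishing the cases $S^0\le\bar S$ and $S^0>\bar S$ also gives
$$Y(t_c)^2\le CV_\infty(x^0).\tag{14}$$

The following proposition shows why $V_T$ cannot serve as the Lyapunov function on $\mathcal A'$, and how this can be repaired.

**Proposition 2.** *For every $T\ge\delta$ and $\alpha<1$, inequality (7) with $\mathcal V=V_T$ fails at some point of $\mathcal A'$. Outside a fixed neighbourhood of $(\bar S,0,0)$, it holds on $\mathcal A'$ for large $T$ with $\alpha=Ce^{-cT}$, where $c,C$ depend on the neighbourhood.*

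*Proof.* Let $\zeta$ solve the nominal equations for $z$ with $S$ frozen at $\bar S$ and $\zeta(0)=(1,1)$. Then $\zeta_1+\zeta_2$ is constant and $|\zeta_1-\zeta_2|$ is nondecreasing. So $|\zeta|$ is nondecreasing.

Consider states with $S\to\bar S$ and $z/\omega\to\zeta(t_0)$ as $\omega\downarrow0$. The nominal input gives $V_T=O(\omega^2)$, so the optimal $v$ tends to zero in $L^2$. For both inputs, $z(t)/\omega\to\zeta(t_0+t)$ uniformly on $[0,T]$. Therefore
$$V_T/\omega^2\to\lambda\int_{t_0}^{t_0+T}|\zeta|^2 .$$
Apply this to $x_0=(\bar S-\omega,\omega,\omega)\in\mathcal A'$ and to its successor $x_1$. The limit of $(V_T(x_1)-V_T(x_0))/\omega^2$ is nonnegative, whereas $\ell_0\ge c\omega^2$. This contradicts (7).

Outside the neighbourhood, $\rho\ge c$, and either $S<\bar S$ or $Y>\varepsilon$. By (11), the optimal trajectory $x^*$ has $t_c\le C$ and $Y^*(T)\le Ce^{-cT}Y_0$. Lemma 4 gives $V_\infty(x^*(T))\le Ce^{-cT}\ell_0$. The claim now follows from
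$$V_T(x_1)\le V_\infty(x_1)\le V_T(x_0)-\ell_0+V_\infty(x^*(T)).\tag{15}$$
∎

**Remark.** The proof of cost controllability in [13, Proposition 1] uses a comparison matrix that must be Hurwitz uniformly in $S\le\bar S$. At $S=\bar S$, the linearisation has the eigenvalue $r(\bar S)=0$.

Near this equilibrium we use the following lemma in place of cost controllability. It is proved in Appendix A.

**Lemma 5.** *There is $\rho_0>0$ such that the following hold for $x\in\mathcal D$ with $Y>0$ and $\rho=\rho(x)\le\rho_0$.*

1. *For $\delta\le T<\infty$, every minimiser satisfies $\|v\|_{L^2(0,\delta)}\le CV_T(x)$.*
2. *Every input satisfies $\int_0^\infty\ell\le(1+C\rho)V_\infty(x)+C\|v\|_2^2$.*

### 3.4 Dormant and visible outbreaks

In this subsection and in Appendices B and C, $T$ is sufficiently large. The symbol $\nu$ denotes any bound of the form $C\exp(-cT^{1/8})$, so it absorbs powers of $T$. Put $\Theta=T^{5/6}$. A state $x\in\mathcal D$ with $S>\bar S$ and $Y>0$ is *dormant* if
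$$r(S)\ge T^{-3/5}\qquad\text{and}\qquad L(x)\ge T-\Theta/2 .$$

The next two lemmas are proved in Appendices B and C. The first says that postponing a dormant outbreak gains almost nothing.

**Lemma 6.** *If $x,\tilde x$ are dormant and $|S-\tilde S|\le e^{-r(S)T/2}$, then $V_\infty(\tilde x)\le V_\infty(x)+\nu$.*

The second says that the finite-horizon optimiser spreads its effort evenly.

**Lemma 7.** *Let $x$ be dormant and let $v$ be a minimiser for $V_T(x)$.*

1. *On every interval of length $\delta$ in $[0,T-2\Theta]$, we have $\int|v|^2\le C\rho(x)^3/T$.*
2. *Consider a sequence of such data with $T\to\infty$, $S\to s$ and $q_S(x)\to1$. Let $k=k(s)$. If $T^{-1/2}\int_0^Tk\cdot v\to b>0$, then $T\int_0^\delta|v|^2\to\delta b^2/|k|^2$.*

Define
$$\xi(x)=\frac{|k(S)|}{r(S)}\sqrt{\frac{V_\infty(x)}{1-\lambda}}\quad\text{if }L(x)>0,\qquad \xi(x)=0\quad\text{otherwise}.$$
By Lemma 4, $\xi\asymp\sqrt\rho$ when $L>0$. A state $x\in\mathcal D$ with $Y>0$ and $\rho(x)\ge T^{-3/5}$ is *visible* if
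$$L(x)+\xi(x)\sqrt T+T^{1/8}/\rho(x)\le T .$$
From a visible state, MPC is almost optimal.

**Proposition 3.** *Every closed loop from a visible state $x_0$ satisfies $J\le(1+\nu)V_\infty(x_0)$.*

*Proof.* Let $\rho=\rho(x_0)$, and let $e_j$ be the value of $V_\infty$ at the endpoint of the $j$th prediction. By (15) and $V_T\le V_\infty$,
$$\sum_{i<j}\ell_i+V_\infty(x_j)\le V_\infty(x_0)+\sum_{i<j}e_i.\tag{16}$$
Assume inductively that $\sum_{i<j}e_i\le V_\infty(x_0)/T$. Follow the closed loop up to $x_j$, and then follow the $j$th prediction. This trajectory costs at most $(1+1/T)V_\infty(x_0)$. So Lemmas 2 and 3 apply, with constants independent of $j$.

Apply (12) to its restriction to $[0,T]$. The Cauchy–Schwarz inequality gives
$$t_c\le L+\xi\sqrt{T+1}+C/\rho\le T-T^{1/8}/(2\rho).$$
By (11), (14) and Lemma 4,
$$e_j\le C\rho^{-1}e^{-cT^{1/8}-c\rho j\delta}\,V_\infty(x_0).$$
These bounds sum to at most $\nu V_\infty(x_0)\le V_\infty(x_0)/T$. This closes the induction, and (16) gives the claim. ∎

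### 3.5 Convergence and the exact suboptimality

For $\bar S<s\le\sigma$, define the cost of an outbreak from an infinitesimal seed by
$$V_+(s)=\limsup_{\mathcal D\ni x\to(s,0,0)}V_\infty(x).$$
Lemma 4 gives $V_+(s)\asymp r(s)^3$. We can now state the main result.

**Theorem 1.** *Let $\gamma_{\rm nom}<\beta_{\rm nom}$, $\lambda\in(0,1)$ and $\delta>0$.*

1. *For every $T=N\delta\ge\delta+T_0$, every closed loop from $\mathcal D$ is recursively feasible. If $Y_0>0$, it converges exponentially to a point of $\mathcal E_{\rm nom}$ with $S_\infty<\bar S$.*
2. *The best parameter in the relaxed Lyapunov inequality on $\mathcal D$ satisfies*
$$\lim_{T\to\infty}\sqrt T\,\alpha_T=c_*:=\frac13\sup_{\bar S<s\le\sigma}\frac{|k(s)|}{r(s)}\sqrt{\frac{V_+(s)}{1-\lambda}}\ \in(0,\infty).$$
*Equivalently, the supremum of $J/V_\infty(x_0)$ over closed loops in $\mathcal D$ with $Y_0>0$ is $1+(c_*+o(1))T^{-1/2}$.*

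*Proof.* Feasibility is Proposition 1. Since $Y_j\to0$, the nominal input shows that $V_T(x_j)\to0$, and hence $a_j\to0$. By (3), $S_\infty\le\bar S$, and Lemma 2 excludes equality. Then (2), with $\max\{S_\infty,\bar S/2\}<s<\bar S$, gives exponential convergence. This proves part 1.

For part 2, take any sequence of closed loops with $T\to\infty$ and $Y_0>0$. Write $\rho=\rho(x_0)$, $V=V_\infty(x_0)$ and $R=J/V-1$. By Lemma 2, $\rho(x_j)\asymp\rho$. We first prove $\limsup\sqrt TR\le c_*$, and may pass to subsequences for this purpose.

*Step 1: the case $\rho\le T^{-4/7}$.* Lemmas 4 and 5 give $a_j\le CV_T(x_j)\le C\rho^3$. Hence (11) holds for the closed loop.

For $j\delta<t_c$, use the nominal input, the bound $\dot Y\le C\rho Y$ and (11) to get
$$V_T(x_j)\le C\rho^3\min\{1,e^{C\rho T-c\rho(t_c-j\delta)}\}.$$
Such indices occur only if $S_0>\bar S$, in which case $V\asymp\rho^3$. So these terms sum to at most $C(T+1/\rho)V$.

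For $j\delta\ge t_c$, we have $V_T(x_j)\le CY_j^2/\rho$. By (11) and (14), these terms sum to at most $CV/\rho^2$. Therefore
$$\sum_ja_j^2\le C\rho^3\sum_jV_T(x_j)\le C(\rho^3T+\rho)V .$$
Lemma 5 gives $R\le C(\rho^3T+\rho)=o(T^{-1/2})$. From now on, $\rho>T^{-4/7}$.

*Step 2: the loss equals the cost paid before visibility.* Let $n$ be the first index for which $x_n$ is visible, and write $L_j=L(x_j)$. If $n=0$, then $R\le\nu$ by Proposition 3. So assume $n\ge1$. For $j<n$,
$$L_j>T-C\sqrt{\rho T}-CT^{1/8}/\rho\ge T-\Theta/4.\tag{17}$$
Thus $x_j$ is dormant, $r(S_j)\asymp\rho$ and $V\asymp\rho^3$. Lemmas 5 and 7 give
$$\ell_j\le a_j^2+\nu\le C\rho^3\min\{1/T,\rho^3\}.\tag{18}$$

During one step, $S$ changes by $O(Y_j)$. The resulting change in $L$ is $O(e^{-rL_j}(1+rL_j))=O(\nu)$, where $r=r(S_j)$. Hence (2) yields
$$L_{j+1}=L_j-\delta+O(a_j/\rho+\nu)=L_j-\delta+O(T^{-1/2}).\tag{19}$$
It follows that $n<\infty$ and that $x_n$ is also dormant.

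Summing (5) gives $S_0-S_n\le e^{-3r(S_n)T/4}\le e^{-r(S_0)T/2}$. Lemma 6, applied in both directions, now shows that
$$V_\infty(x_j)=V+O(\nu),\qquad \xi(x_j)=\xi(x_0)+O(\nu)\qquad(j\le n).$$
The cost from $x_n$ onwards lies between $V_\infty(x_n)$ and $(1+\nu)V_\infty(x_n)$. Consequently,
$$R=\frac1V\sum_{j<n}\ell_j+O(\nu).\tag{20}$$

*Step 3: the case $\rho\to0$.* If $L_j\ge T+T^{1/8}/\rho$, the nominal input and (5) give $\ell_j\le CTe^{-c\rho(L_j-T)}$. By (19), these steps cost at most $\nu$ in total. By (17) and (19), at most $C(\sqrt{\rho T}+T^{1/8}/\rho)$ other steps precede $n$. Using (18) and $\min\{1/(\rho T),\rho^2\}\le T^{-2/3}$, we obtain
$$R\le C\sqrt{\rho/T}+CT^{-13/24}.$$
This is $o(T^{-1/2})$ if $\rho\to0$.

*Step 4: the cost of one step of postponement.* We may now assume that $S_0\to s\in(\bar S,\sigma]$, $V\to\bar V>0$ and $\xi(x_0)\to\bar\xi$. Since $Y_0\to0$, we have $\bar\xi\le3c_*$. Write $r=r(s)$ and $k=k(s)$, and put
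$$\chi_j=(T-L_j)/\sqrt T .$$
These numbers have increments $(1+o(1))\delta/\sqrt T$, and $\chi_n\to\bar\xi$. We may assume $\max\{\chi_0,0\}\to\chi_-\in[0,\bar\xi]$.

Fix $\chi\in(\chi_-,\bar\xi)$ and indices $j$ with $\chi_j\to\chi$. Then $j\to\infty$, so (2) and (18) give $q_{S_j}(x_j)\to1$. We claim that the minimiser $v$ at $x_j$ satisfies
$$T^{-1/2}\int_0^Tk\cdot v\to r\chi.\tag{21}$$

For $\omega>0$, test the constant input $(r\chi+\omega)k/(|k|^2\sqrt T)$. As long as $Y\le T^{-2}$ and $t\le T$, the error term in (4) is bounded, and (4) gives $Y(t)\le Ce^{-\omega\sqrt T/2}$. Hence $Y$ never reaches $T^{-2}$ on $[0,T]$. The test input is therefore feasible and has state cost $o(1)$. Letting $\omega\downarrow0$ gives
$$\limsup V_T(x_j)\le(1-\lambda)\frac{r^2\chi^2}{|k|^2}=\bar V\frac{\chi^2}{\bar\xi^2}<\bar V.\tag{22}$$

By the Cauchy–Schwarz inequality, the upper limit in (21) is at most $r\chi$. Suppose the lower limit were smaller. Along a subsequence, (12) would give $t_c\le T-c\sqrt T$ for the prediction. By (11) and Lemma 4, $V_\infty$ would tend to zero at its endpoint. Then $V_\infty(x_j)\le V_T(x_j)+o(1)$, contradicting (22). This proves (21), and Lemma 7 gives
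$$T\ell_j/\delta\to\bar V\chi^2/\bar\xi^2 .$$

*Step 5: summation.* By (18), the numbers $T\ell_j$ are bounded. By Step 3, the steps with $\chi_j\le-T^{-3/8}/\rho$ are negligible. Bounded convergence in (20) yields
$$\sqrt T\,R\to\int_{\chi_-}^{\bar\xi}\frac{\chi^2}{\bar\xi^2}\,d\chi\le\frac{\bar\xi}3\le c_* .$$

For the lower bound, fix $s\in(\bar S,\sigma]$. For each $T$, choose $x_0\in\mathcal D$ with $Y_0>0$ and $L(x_0)\ge2T$, such that $x_0\to(s,0,0)$ and $V_\infty(x_0)\to V_+(s)$. This is possible because $L\to\infty$ at $(s,0,0)$. Then $\chi_-=0$, and the limit above equals
$$\frac{|k(s)|}{3r(s)}\sqrt{\frac{V_+(s)}{1-\lambda}} .$$
Taking the supremum over $s$ and using (8) completes the proof. ∎

## 4. Numerical Example

The parameters in [13] are $\beta_{\rm nom}=0.44$, $\beta_{\min}=0.22$, $\gamma_{\rm nom}=1/6.5$, $\gamma_{\max}=0.5$, $\eta=1/4.6$ and $\delta=1$ day. Since $\beta_{\min}<\gamma_{\max}$, we have $\mathcal D=\mathcal A$. Formula (9) gives $\hat g\approx0.5207$ and $T_0<3.54$ days.

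Thus $T=5$ days guarantees recursive feasibility and convergence to $\mathcal E_{\rm nom}$ from every admissible state with $Y>0$. This holds for every cap and every $\lambda\in(0,1)$. For comparison, [13] reports that two days sufficed in simulations from one initial state, whereas the scheme with terminal ingredients of [10] needed 25 days.

## 5. Conclusions and Perspectives

For a basic reproduction number above one and costly interventions, we determined when MPC without terminal ingredients is recursively feasible on the whole admissible set. On the domain $\mathcal D$, we proved convergence and found the exact leading term of the worst-case suboptimality. The worst case comes from outbreaks whose initial prevalence is exponentially small in $T$.

It remains open whether a simple terminal cost removes the $T^{-1/2}$ loss. Models with reinfection would need other arguments, since ours rely on the monotonicity of $S$ and $H$.

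## Appendix A. Proof of Lemma 5

We first record sensitivity estimates along a trajectory with $S\ge\bar S/2$ and $Y>0$. Let $\Psi(t,t')$ be the transition matrix of
$$\dot z=\begin{pmatrix}-\eta&\beta S\\ \eta&-\gamma\end{pmatrix}z .$$
It is nonnegative, and its entries over a unit time interval lie in $[c,C]$. Splitting off a unit interval at each end shows that its four entries are comparable when $t-t'\ge2$. Since $z(t)=\Psi(t,t')z(t')$,
$$\Psi_{il}(t,t')\le C\frac{Y(t)}{Y(t')},\qquad \Psi_{il}(t,t')\asymp\frac{Y(t)}{Y(t')}\quad\text{if }t-t'\ge2.\tag{23}$$

Let $\partial$ denote the derivative with respect to $v$ in a direction $w$. Then
$$\partial S(t)=S(t)\int_0^t(w_1I-\beta\,\partial I),\qquad \partial z(t)=\int_0^t\Psi(t,t')\binom{\beta\,\partial S-Sw_1}{-w_2}I\,dt'.\tag{24}$$
Hence $m=|\partial z|/Y$ satisfies
$$m(t)\le C\int_0^t\frac IY|w|\,dt'+C\int_0^t(t-t')\big(I|w|+Ym\big)\,dt'.\tag{25}$$

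Choose $\rho_0$ so small that every trajectory with $\rho\le\rho_0$ respects the cap and has $S\ge\bar S/2$.

*Part 1.* Put $a=\|v\|_{L^2(0,\delta)}$, $w=-v\mathbf 1_{[0,\delta]}$ and $p(t)=1+\rho(t-t_c)_+$. By (11), $(t-t')Y(t')p(t')\le p(t)\Gamma(t')$, where
$$\Gamma(t')=C\rho(1+\rho|t'-t_c|)^2e^{-c\rho|t'-t_c|}.$$
Both $\Gamma$ and its integral are bounded by $C$. Gronwall's inequality for $m/p$ in (25) gives $m\le Cap$. The direction $w$ is feasible, so optimality implies
$$(1-\lambda)a^2\le\lambda\int_0^Tz\cdot\partial z\le Ca\int_0^TpY^2\le Ca\int_0^TY^2\le CaV_T(x).$$
For the third inequality, split $[t_c,T]$ into intervals of length $1/\rho$ and compare each with the first by (11).

*Part 2.* Assume $\|v\|_2<\infty$. Put $Z=\eta E-\gamma_{\rm nom}I$ and $g_0=\eta+\gamma_{\rm nom}$. Both $\dot Y$ and $\dot Z+g_0Z$ are $O((\rho+|v|)Y)$. Since $I=(\eta Y-Z)/g_0$, there are constants with $|z|^2=b_0YI+b_1YZ+b_2Z^2$. Define
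$$G=\lambda\Big(\frac{b_0F}{\beta_{\rm nom}}+\frac{b_1YZ+b_2Z^2/2}{g_0}\Big).$$
By (13), $\dot G=-\lambda|z|^2+O(\rho\ell)$, and $G(x(t))\to0$. Integration along an optimal trajectory gives $G(x)\le(1+C\rho)V_\infty(x)$. Integration along the given trajectory gives $(1-C\rho)\int\ell\le G(x)+\|v\|_2^2$. For small $\rho_0$, these two bounds prove the claim. ∎

## Appendix B. Proof of Lemma 6

We need two auxiliary results. The first is a continuity estimate that is uniform in the horizon and allows the cap to become active.

**Lemma 8.** *There are $y_1,t_0,\omega_0>0$ with the following property. Let $x\in\mathcal D$ with $0<Y\le y_1$. Let $\tilde x\in\Delta$ satisfy $|\tilde x-x|_1\le\omega Y$, where $0<\omega\le\omega_0$. Then $V_{T'}(\tilde x)\le V_{T'}(x)+C\sqrt\omega$ for all $T'\in[t_0,\infty]$.*

*Proof.* Let $u$ be optimal from $x$. Let $C_f$ be a Lipschitz constant of the vector field in the state, for the norm $|\cdot|_1$. Fix $h>0$ with $C_fhe^{C_fh}\le1/3$. Since $\|v\|_2\le C$, for a fixed large $t_0$ there is an interval $[t'-h,t']\subset[\delta,t_0]$ on which $\int(\gamma_{\max}-\gamma)\ge h\hat v_2/2$. Choose $y_1$ so small that neither initial state can reach the cap before $t_0$.

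*Ordering the states.* Apply $u$ from $\tilde x$ up to time $t'-h$. The distance between the trajectories is then $d\le C\omega Y^0$. On $[t'-h,t']$, replace $\gamma$ by $\gamma+\theta(\gamma_{\max}-\gamma)$, where $\theta\int I(\gamma_{\max}-\gamma)=2d$. Since $I\ge cY^0$ there, $\theta\le C\omega$. With $\mathbf e_3=(0,0,1)$, Gronwall's inequality gives
$$|\tilde x(t')-x(t')+2d\,\mathbf e_3|_1\le d+3dC_fhe^{C_fh}\le2d .$$
So, at an extra cost of at most $C\omega$, we have at time $t'$
$$P-\tilde P,\quad Y-\tilde Y,\quad I-\tilde I\ \in[0,4d].\tag{26}$$

*Copying the input.* From then on, use the same input as a function of $\tau$, with both clocks restarted at zero. This preserves (26). Indeed, by (6), $P-\tilde P$ is constant, and $Y-\tilde Y$ is a convex combination of that constant and its own initial value. Moreover,
$$(I-\tilde I)'=\frac\eta I\Big(Y-\tilde Y-\frac{\tilde Y}{\tilde I}(I-\tilde I)\Big),\qquad \frac{\tilde Y}{\tilde I}\ge1 .$$

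Continue until the original trajectory reaches time $T'$ or the level $Y=\sqrt\omega\,Y^0$. Up to then, $4d\le C\sqrt\omega\,I$. So the copy exists on the same $\tau$-interval and respects the cap. Since $dt=d\tau/I$, it lasts at least as long as the original and costs at most $1+C\sqrt\omega$ times as much.

If time $T'$ was reached, we are done. Otherwise, for small $\omega$, (11) shows that the original trajectory has passed $t_c$. Lemma 2 then gives $S\le\bar S-c\rho(x^0)$, and (26) gives $\tilde S\le\bar S$. By Lemma 4, the copy can be continued forever at cost at most $C\tilde Y\le C\sqrt\omega$. ∎

The second result says that two small outbreaks merge if they are driven by the same input and reach the same size.

**Lemma 9.** *Let $x(\cdot)$ be optimal from $\mathcal D$ for a horizon $T'\in[2\Theta,\infty]$. Let $\tilde x(\cdot)$ be driven by the same input on $[0,\Theta]$. Suppose that*
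$$S^0\ge\bar S+T^{-2/3},\qquad|\tilde S^0-S^0|\le T^2Y^0,\qquad 0<Y,\tilde Y\le e^{-T^{1/8}}\ \text{ on }[0,\Theta].$$
*Then $\theta=\tilde Y/Y$ satisfies $\theta(t)\asymp\theta(0)$ on $[0,\Theta]$. If $\theta(\Theta)=1$, then $V_{T'}(\tilde x^0)\le V_{T'}(x^0)+\nu$.*

*Proof.* On $[0,\Theta]$ we have $|\tilde S-S|\le\nu$ and $S,\tilde S>\bar S$. Variation of constants and (23) give $\theta(t)\le C\theta(0)+\nu\int_0^t\theta$, so $\theta(t)\le C\theta(0)$. Exchanging the trajectories gives the reverse bound.

Now let $\theta(\Theta)=1$, so that $\theta\asymp1$. With $D=\tilde IE-\tilde EI$, we have
$$\dot D=-(\eta+\gamma)D+\beta(S-\tilde S)I\tilde I,\qquad \dot\theta=(\beta S-\gamma)\frac D{Y^2}+\beta(\tilde S-S)\frac{\tilde I}Y .$$
By (11), $|D(t)|\le(Ce^{-\eta t}+\nu)Y(t)^2$. On $[\Theta/2,\Theta]$ it follows that $|\theta-1|\le\nu$. Since $\tilde I-I=D/Y+(\theta-1)I$, we get $|\tilde z-z|\le\nu Y(\Theta)$ there.

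On $[0,\Theta/2]$, (11) gives $Y,\tilde Y\le\nu Y(\Theta)$, because $\rho\Theta\ge cT^{1/6}$. Hence
$$|\tilde S(\Theta)-S(\Theta)|\le CT^2Y^0+C\int_0^\Theta|\tilde I-I|\le\nu Y(\Theta).$$
The costs on $[0,\Theta]$ differ by at most $\nu$. Lemma 8 at time $\Theta$ finishes the proof. ∎

*Proof of Lemma 6.* Let $r=r(S)$ and $y=e^{-rT/2}$. By (5), $Y,\tilde Y\le e^{-3rT/4}$. Follow an infinite-horizon optimal trajectory from $x$ until $Y=y$, and call this state $x'$. It is reached before $t_c$, since $Y(t_c)\ge\kappa^2\rho^2$.

Fix a large constant $K$. Follow the nominal trajectory from $\tilde x$, and stop at a state $\tilde x'$ between the first times at which $\tilde Y=y/K$ and $\tilde Y=Ky$. By (11), this costs at most $\nu$. Also by (11), the first coordinates of $x'$ and $\tilde x'$ differ by at most $y+CKy/r\le T^2y$.

Now drive both states by the remaining optimal input. By (5), the hypotheses of Lemma 9 hold. If $K$ is large, then $\theta(\Theta)<1$ for the earliest stopping time and $\theta(\Theta)>1$ for the latest. By continuity, some stopping time gives $\theta(\Theta)=1$. For this choice,
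$$V_\infty(\tilde x)\le V_\infty(\tilde x')+\nu\le V_\infty(x')+\nu\le V_\infty(x)+\nu .$$
∎

## Appendix C. Proof of Lemma 7

Put $t_1=T-2\Theta$ and $t_2=T-\Theta$. By (5), every input gives $Y\le e^{-T^{1/8}}$ and $S\ge S^0-\nu\ge\bar S+T^{-2/3}$ on $[0,t_2]$. Let $\Lambda=\ln Y(t_2)$, regarded as a function of the input.

For $w$ supported in $[0,t_1]$, put $\|w\|_*=\int(I/Y)|w|$. At any input, (24) and (25) give $m\le C\|w\|_*$ and $|\partial S|\le\nu\|w\|_*$ on $[0,t_2]$. Therefore
$$\partial\Lambda=-\int_0^{t_1}\mathcal K\cdot w+O(\nu\|w\|_*),\qquad \mathcal K=\frac{I\,(S\psi_1,\psi_2)}{\psi\cdot z},\qquad \psi(t)=\Psi(t_2,t)^\top\binom11 .\tag{27}$$
By (23), both components of $\mathcal K$ are comparable to $I/Y$. Thus $-\partial\Lambda\asymp\|w\|_*$ for $w\ge0$.

Let $v'$ be an input that agrees with the minimiser $v$ after $t_1$ and satisfies $\|v'-v\|_1\le C$. We claim that
$$\Lambda(v')=\Lambda(v)\quad\Longrightarrow\quad\int_0^{t_1}|v|^2\le\int_0^{t_1}|v'|^2+\nu.\tag{28}$$
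By the bound on $m$, the two trajectories have comparable values of $Y$. By (11), their first coordinates at $t_1$ then differ by at most $CTY(t_1)$. So Lemma 9 applies from time $t_1$, with horizon $2\Theta$. The state costs before $t_1$ are at most $\nu$, and optimality of $v$ gives (28).

*Part 1.* Let $a^2$ be the integral of $|v|^2$ over the given interval. Setting $v=0$ there raises $\Lambda$ by an amount in $[0,Ca]$. On the rest of $[\delta,t_1]$, replace $v$ by $v+\theta(\hat v-v)$. Since $\|v\|_1\le C\sqrt T$, this lowers $\Lambda$ by at least $c\theta T$. So some $\theta\le Ca/T$ restores $\Lambda$, and (28) gives
$$a^2\le C\theta\|v\|_1+C\theta^2T+\nu\le Ca\|v\|_2/\sqrt T+Ca^2/T+\nu .$$
Hence $a^2\le C\|v\|_2^2/T+\nu\le C\rho^3/T$.

*Part 2.* By part 1, the integrals of $|v|$ over unit intervals in $[0,t_1]$ tend to zero uniformly. The same holds for all inputs used below and for the segments between them. For these inputs, (2) gives $q_{S^0}\to1$ uniformly on $[0,t_1]$.

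Let $A$ be the nominal matrix of the $z$-equation at $S=s$. For each fixed $h>0$, $\Psi(t+h,t)\to e^{hA}$ uniformly in $t\le t_1-\Theta$. Moreover, $\psi(t)=\Psi(t+h,t)^\top\psi(t+h)$ with $\psi>0$. Letting $h\to\infty$, the Perron–Frobenius theorem shows that the direction of $\psi(t)$ tends to that of the left eigenvector $(\eta,\eta+r)$. Thus $\mathcal K\to k$ uniformly on $[0,t_1-\Theta]$. The remaining interval $[t_1-\Theta,T]$ has length $o(T)$, and the integral of $|v|$ over it is $o(\sqrt T)$.

Put $\mu=b/(|k|^2\sqrt T)$ and replace $v$ by $\mu k$ on $[0,\delta]$. By (27), $\Lambda$ changes by
$$d=\int_0^\delta k\cdot(v-\mu k)+o(T^{-1/2})=O(T^{-1/2}).$$
We restore $\Lambda$ by a change on $[\delta,t_1]$.

- If $d\ge0$, add $\theta k$ on the set where $v\le\hat v/2$ componentwise. This set has measure $T-o(T)$, so the required value is $\theta=(1+o(1))d/(|k|^2T)$. The integral of $|v|^2$ increases by at most $2\mu d+o(1/T)$.
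- If $d<0$, multiply $v$ by $1-\theta$. The required value is $\theta=(1+o(1))|d|/(b\sqrt T)$. The Cauchy–Schwarz inequality gives $\int_\delta^{t_1}|v|^2\ge b^2/|k|^2-o(1)$. So the integral decreases by at least $2\mu|d|-o(1/T)$.

In both cases, (28) yields
$$0\le\int_0^\delta\big(|\mu k|^2-|v|^2\big)+2\mu d+o(1/T)=-\int_0^\delta|v-\mu k|^2+o(1/T).$$
Hence $T\int_0^\delta|v|^2\to\delta b^2/|k|^2$. ∎

## References

[1] W. O. Kermack, A. G. McKendrick, A contribution to the mathematical theory of epidemics, Proc. R. Soc. Lond. A 115 (1927).

[2] W. Esterhuizen, J. Lévine, S. Streif, Epidemic management with admissible and robust invariant sets, PLoS ONE 16 (2021).

[3] F. Avram, L. Freddi, D. Goreac, Optimal control of a SIR epidemic with ICU constraints and target objectives, arXiv:2108.10589.

[4] L. Grüne, A. Rantzer, On the infinite horizon performance of receding horizon controllers, IEEE Trans. Automat. Control 53 (2008).

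[5] A. Boccia, L. Grüne, K. Worthmann, Stability and feasibility of state constrained MPC without stabilizing terminal constraints, Systems Control Lett. 72 (2014).

[6] W. Esterhuizen, K. Worthmann, S. Streif, Recursive feasibility of continuous-time model predictive control without stabilising constraints, IEEE Control Syst. Lett. 5 (2021).

[7] J. Köhler, M. N. Zeilinger, L. Grüne, Stability and performance analysis of NMPC: detectable stage costs and general terminal costs, IEEE Trans. Automat. Control 68 (2023).

[8] M. Perez, I. Sanchez, F. Fele, D. Limon, On the recursive feasibility and stability of MPC without terminal constraints, arXiv:2611.23017.

[9] M. A. Müller, K. Worthmann, Quadratic costs do not always work in MPC, Automatica 82 (2017).

[10] P. Sauerteig, W. Esterhuizen, M. Wilson, T. K. S. Ritschel, K. Worthmann, S. Streif, Model predictive control tailored to epidemic models, arXiv:2111.06688.

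[11] M. Talaei, A. Olshevsky, L. F. White, I. Ch. Paschalidis, Network epidemic control via model predictive control: extended version, arXiv:2604.13357.

[12] L. R. Melhani, L. Grüne, A. Sferlazza, D. Persano Adorno, F. D'Ippolito, A. Firenze, Optimal control of pandemic dynamics via model predictive control: a health-economic trade-off analysis, arXiv:2607.11306.

[13] W. Esterhuizen, P. Sauerteig, S. Streif, K. Worthmann, MPC without terminal ingredients tailored to the SEIR compartmental epidemic model, arXiv:2403.09151 (2024).

[14] S. Sheffield, Best and worst policy control in low-prevalence SEIR, arXiv:2009.07792.
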